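# Landing on a Shoreline

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finch & Zhu identified the logarithmic spirals that find an unknown straight shore fastest, in the worst case and on average. We reprove both results by labelling each shore with its landing angle. Each characterizing equation then comes from Leibniz's rule, and one elementary inequality shows that its solution is unique and gives the global minimum.

A ship sets out from the origin along the spiral $r=e^{\kappa\theta}$, looking for a straight shore of unknown distance and direction. If $\kappa$ is small, it circles many times without getting far. If $\kappa$ is large, a near miss is very expensive. Which $\kappa$ should the captain choose?

The answer depends on whether we charge for the worst direction (min-max) or for a uniformly random direction (min-mean). Baeza-Yates, Culberson & Rawlins [1] proposed the spiral for the first criterion. Finch & Zhu [2, Theorems 6 and 7] described the best spiral for each criterion by a pair of trigonometric equations. They construct a common tangent to the spiral and a circle, and differentiate implicitly. For the mean, they also integrate over two branches and eliminate two derivatives. Their argument gives necessary conditions for a minimum.

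The min-max equations have recently been derived again. Koch [3, §4] uses a tangent chord, whose supporting properties come from a companion paper. Temerev [4, §2] has the shortest derivation we know, which measures the arc of directions already searched. He certifies by an interval Newton step that the solution is unique in a small box, and refers to [1, 2] for its global optimality among spirals. His main theorem goes much further: with about $10^6$ boxes of ball arithmetic, it shows that no path of any shape has a better worst case.

We parametrize the shores by the angle, seen from the origin, between the landing point and the nearest point of the shore. These angles fill an interval, and their density is linear in $1/\kappa$ and vanishes at one end. This removes the tangent construction, the two branches and the elimination. It also shows, in a few more lines, that both costs are strictly log-convex in $\ln\kappa$. Existence, uniqueness and global optimality therefore require no numerical work, which enters only in reading off the decimals.

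As in [2], only logarithmic spirals compete. We do not revisit the one-dimensional analog treated there, and we do not know whether Temerev's theorem has a min-mean counterpart.

## 0.1. Best Spiral: Min-Max

Write $\kappa=\tan\alpha$ and $k=\cot\alpha$, where $0<\alpha<\pi/2$. On the spiral, $\theta=k\ln r$ and $ds^2=(1+k^2)\,dr^2$, so the arclength from the origin to radius $r$ is $r\csc\alpha$. Dilating the spiral merely rotates it. We may therefore put the shore at distance 1, with equation $r\cos(\theta-\omega)=1$. Let $C$ be the supremum, and $M$ the mean, over $\omega$ mod $2\pi$ of the arclength to first contact.

For $|\varphi|<\pi/2$, define
$$f(\varphi)=\varphi+k\ln\sec\varphi,\qquad\text{so that}\qquad \frac{df}{d\varphi}=1+k\tan\varphi .$$
We need three lemmas. The first two give the equations of [2], and the third serves only for uniqueness.

**Lemma 1.** *Exactly one $\beta\in(0,\pi/2)$ satisfies*
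$$\int_{-\alpha}^{\beta}(1+k\tan\varphi)\,d\varphi=2\pi,\tag{1}$$
*and $\beta>\alpha$. Each shore has $\omega\equiv f(\varphi)\pmod{2\pi}$ for exactly one $\varphi\in[-\alpha,\beta)$, and is first reached at arclength $\csc\alpha\sec\varphi$.*

Put
$$u=\sec\alpha,\qquad v=\sec\beta,\qquad \lambda=\ln(v/u),\qquad \rho=\kappa\cot\beta .$$
Evaluating the integral turns (1) into
$$\lambda=(2\pi-\alpha-\beta)\,\kappa,\tag{2}$$
and in particular $\lambda>\pi\kappa$. Primes will denote derivatives with respect to $t=\ln\kappa$. Thus $k'=-k$, $(\ln u)'=\sin^2\alpha$ and $(\ln\csc\alpha)'=-\cos^2\alpha$.

**Lemma 2.** *We have $(1+k\tan\beta)\,\beta'=k\lambda$ and $v'/v=\lambda/(1+\rho)$.*

**Lemma 3.** *If $h=\dfrac{\lambda}{1-e^{-\lambda}}-1$, then $\lambda'>h>\lambda/2$.*

**Proof of Lemma 1.** The function $f$ decreases up to $-\alpha$ and then increases to infinity. Also $f(\alpha)-f(-\alpha)=2\alpha<2\pi$. Hence $\beta$ exists, is unique and exceeds $\alpha$, and $f$ maps $[-\alpha,\beta)$ bijectively onto the directions mod $2\pi$.

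The points of the shore $\omega$ are $(r,\theta)=(\sec\varphi,\ \omega-\varphi)$ with $|\varphi|<\pi/2$. Such a point lies on the spiral precisely when $f(\varphi)\equiv\omega$. Since $r$ increases along the spiral, first contact is the solution with least $|\varphi|$. A solution $\varphi\ge\beta$ is beaten by the one in $[-\alpha,\beta)$. A solution $\varphi<-\alpha$ has $f(-\alpha)<f(\varphi)<f(|\varphi|)$, so it is beaten by a solution between $-\alpha$ and $|\varphi|$. Only the solution in $[-\alpha,\beta)$ remains. ∎

**Proof of Lemma 2.** The integrand in (1) is positive at $\beta$, so $\beta$ is smooth in $t$. It vanishes at $-\alpha$, so Leibniz's rule has no term from the lower limit:
$$0=(1+k\tan\beta)\,\beta'-k\int_{-\alpha}^{\beta}\tan\varphi\,d\varphi=(1+k\tan\beta)\,\beta'-k\lambda .$$
Now use $v'/v=\beta'\tan\beta$. ∎

**Proof of Lemma 3.** Since $\alpha<\beta$, we have $\rho=(u\sin\alpha)/(v\sin\beta)<e^{-\lambda}$. By Lemma 2,
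$$\lambda'-h>\frac{\lambda}{1+e^{-\lambda}}-\sin^2\alpha-\frac{\lambda}{1-e^{-\lambda}}+1=\cos^2\alpha-\frac{\lambda}{\sinh\lambda}.$$
This is positive, because $\lambda>\pi\kappa$ gives
$$\frac{\sinh\lambda}{\lambda}>1+\frac{\lambda^2}{6}>1+\kappa^2=\sec^2\alpha .$$
Finally, $h-\lambda/2=(\lambda/2)\coth(\lambda/2)-1>0$. ∎

The next result is [2, Theorem 6], with uniqueness added. The sign $\approx$ indicates an error below $10^{-10}$.

**Theorem 4.** *Exactly one $\kappa>0$ minimizes $C$. Its angles $(\alpha,\beta)$ form the only solution in $(0,\pi/2)^2$ of*
$$\cot\alpha+\cot\beta=\frac{2\pi-\alpha-\beta}{\cos^2\alpha},\qquad \frac{\cos\alpha}{\cos\beta}=e^{(2\pi-\alpha-\beta)\tan\alpha}.$$
*For this spiral, $\kappa\approx0.2124695594$, $e^\kappa\approx1.2367284662$ and $C=\csc\alpha\sec\beta\approx13.8111351795$.*

**Proof of Theorem 4.** The second equation is (2), which defines $\beta$. Lemmas 1 and 2 give $C=v\csc\alpha$ and
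$$(\ln C)'=\frac{\lambda}{1+\rho}-\cos^2\alpha .\tag{3}$$
This vanishes exactly when $k(1+\rho)=k\lambda\sec^2\alpha$, which is the first equation.

A minimum exists, since $C$ exceeds both $\csc\alpha$ and $e^{\pi\kappa}$ and so tends to infinity as $t\to\pm\infty$. For uniqueness, note that $\rho<1$, and that $\rho'<\rho$ because $\beta'>0$. By Lemma 3,
$$\left(\ln\frac{\lambda}{1+\rho}\right)'>\frac12-\frac{\rho}{1+\rho}>0 .$$
The term $-\cos^2\alpha$ also increases. Hence (3) is strictly increasing and has only one zero. The decimals are obtained in Section 0.3. ∎

## 0.2. Best Spiral: Min-Mean

By Lemma 1, the substitution $\omega=f(\varphi)$ gives $M=(w\csc\alpha)/(2\pi)$, where
$$\begin{aligned}w&=\int_{-\alpha}^{\beta}\sec\varphi\,(1+k\tan\varphi)\,d\varphi\\ &=\ln(\sec\alpha+\tan\alpha)+\ln(\sec\beta+\tan\beta)+k(v-u).\end{aligned}\tag{4}$$
The following is [2, Theorem 7], with uniqueness added and the first equation shortened. We recover the original form after the proof.

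**Theorem 5.** *Exactly one $\kappa>0$ minimizes $M$. With $w$ given by the second line of (4), its angles $(\alpha,\beta)$ form the only solution in $(0,\pi/2)^2$ of*
$$w\cos^2\alpha=(2\pi-\alpha-\beta)\sec\beta-(\sec\beta-\sec\alpha)\cot\alpha,\qquad \frac{\cos\alpha}{\cos\beta}=e^{(2\pi-\alpha-\beta)\tan\alpha}.$$
*For this spiral, $\kappa\approx0.3732051316$, $e^\kappa\approx1.4523822387$ and $M=(w\csc\alpha)/(2\pi)\approx7.0321857865$.*

**Proof of Theorem 5.** Apply Leibniz's rule to (4). The lower limit again contributes nothing, and Lemma 2 evaluates the term from the upper limit:
$$w'=k\lambda v-k(v-u).\tag{5}$$
By (2), the first equation says precisely that
$$(\ln M)'=\frac{w'}{w}-\cos^2\alpha\tag{6}$$
vanishes.

A minimum exists, since $M\ge\csc\alpha$ and $2\pi M>w>k(v-u)>(e^{\pi\kappa}-1)/\kappa$. For uniqueness, it suffices to show that $w'/w$ increases. Since $v=ue^\lambda$ and $ku=\csc\alpha$, we can rewrite (5) as
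$$w'=k(v-u)\,h=(\lambda e^\lambda-e^\lambda+1)\csc\alpha>0 .$$
The last parenthesis equals $(e^\lambda-1)h$, and its derivative with respect to $\lambda$ is $\lambda e^\lambda=(e^\lambda-1)(1+h)$. From $\lambda'>h$ and $w>k(v-u)$ we get
$$\frac{w''}{w'}=\frac{1+h}{h}\,\lambda'-\cos^2\alpha>h>\frac{w'}{w}.$$
Hence (6) is strictly increasing and has only one zero. The decimals are obtained in Section 0.3. ∎

Finch & Zhu write the first equation as $\Phi+\Psi=\Xi$. Each of their three functions has the factor $S=\cot\alpha+\cot\beta>0$. Indeed, substituting $\csc\alpha=ku$, $\csc\beta=v\cot\beta$ and $ku^2=k+\kappa$ into their definitions gives
$$\begin{aligned}
\Phi&=\bigl(-2\csc\alpha+\ln(\sec\alpha+\tan\alpha)+\ln(\sec\beta+\tan\beta)\bigr)S\\
&=\bigl(w-k(u+v)\bigr)S,\\[4pt]
\Psi&=(\alpha+\beta-2\pi)(\sec\alpha\csc\beta+\csc\alpha\sec\beta)\sec\alpha\\
&=-(2\pi-\alpha-\beta)\,u^2v\,S,\\[4pt]
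\Xi&=\sec\alpha-\cot\alpha\csc\beta+(\tan\alpha\cot\beta-\csc\alpha\csc\beta)\sec\alpha-(\cot^2\alpha+\csc^2\alpha)\sec\beta\\
&=\bigl(\kappa u-(2k+\kappa)v\bigr)S.
\end{aligned}$$
Therefore
$$\frac{\Phi+\Psi-\Xi}{u^2S}=w\cos^2\alpha-(2\pi-\alpha-\beta)\,v+k(v-u),$$
and their equation is equivalent to ours.

## 0.3. Best Spiral: Decimals

Because (3) and (6) are increasing, one change of sign locates each minimizer. For each $\kappa$ below, we solve (2) for $\beta$ and substitute. The entries are rounded values from ordinary numerical evaluation.

| $\kappa$ | $\beta$ | $(\ln C)'$ | $C$ |
|---|---|---|---|
| 0.21246955941 | 1.2149466769622 | $-2.5\times10^{-11}$ | 13.81113517946 |
| 0.21246955942 | 1.2149466769789 | $+1.9\times10^{-11}$ | 13.81113517946 |

| $\kappa$ | $\beta$ | $(\ln M)'$ | $M$ |
|---|---|---|---|
| 0.37320513161 | 1.3970874178514 | $-1.1\times10^{-11}$ | 7.03218578656 |
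| 0.37320513162 | 1.3970874178589 | $+2.0\times10^{-11}$ | 7.03218578656 |

Each bracket has length less than $10^{-10}$ in $t$. By monotonicity, the logarithmic derivative is less than $10^{-10}$ in absolute value throughout it. The logarithm of the cost thus varies by less than $10^{-20}$ there, and the last columns give the minima. This yields the decimals of Theorems 4 and 5, which are those of [2].

## 0.4. Acknowledgements

The two systems of equations, their numerical solutions and the quantities $\alpha,\beta,u,v,w$ are due to Finch & Zhu [2]. Their mean integral contains the substitution of Lemma 1 in a two-branched form. The same geometry appears in Temerev's Proposition 2.4 [4], where $|\varphi|$ is the half-width of an arc of directions. The vanishing of the term from the lower limit is an instance of the familiar envelope principle, which Koch [3, Proposition 8.6] also applies to the min-max problem. We have not found Lemma 3 or the log-convexity of the two costs in earlier work.
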